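\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\tilde b}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Discounted Regret Trade-offs Beyond the Continuum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of a binary sequence when past payoffs are
discounted by $1-1/n$ per step. Andoni and Panigrahy showed that, as
$n\to\infty$, the best payoff curves solve the Hermite equation and the
optimal regret is $C\sqrt n+O(1)$, where $C\approx0.9241$.

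We give a characterization that holds for each $n$. An explicit
two-parameter family of curves is achievable with no error term, and every
achievable convex curve lies below one of them up to an additive
$O(n^{-1/2})$. This order is sharp. The characterization extends to
non-convex curves, with an error that measures the failure of convexity.

We also show that the optimal regret is
\[
C\sqrt n-\frac{C(2C^2-1)}{12}\,n^{-1/2}
+\frac{\zeta(5/2)\,C^{3/2}}{\sqrt2\,\pi^{5/2}}\,n^{-3/4}
+O\Big(\frac{\log n}{n}\Big),
\]
and we obtain the corresponding expansion along the trade-off curve between
two experts. The third term comes from the way a walk with unit steps
overshoots the optimal stopping boundary.
\end{abstract}

\section{Introduction}

A predictor is shown bits $b_1,b_2,\ldots\in\{\pm1\}$. Before seeing $b_t$
it places a bet $\bt_t\in[-1,1]$, which may depend on all earlier bits, and
it then earns $b_t\bt_t$. One may think of a trader who goes long or short
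each day and is judged mainly on recent results. Fix a {\em window size}
$n\ge2$ and let $\rho=1-1/n$. The discounted {\em height} and {\em payoff}
are
\[
x_t=\rho x_{t-1}+b_t,\qquad A_t=\rho A_{t-1}+b_t\bt_t,\qquad x_0=A_0=0.
\]
All heights lie in $I=[-n,n]$. The two experts who always bet $+1$ and
always bet $-1$ have payoffs $x_t$ and $-x_t$, so the regret at time $t$ is
$|x_t|-A_t$.

Which payoffs can be guaranteed at all times, as a function of the height?
Andoni and Panigrahy \cite{AP} answered this in the limit $n\to\infty$,
where the game reduces to a differential equation. Their strategies lose an
unspecified additive constant, and their converse concerns a fixed, piecewise
analytic shape that is achievable for infinitely many $n$. A predictor,
however, works with one window size. In this paper we determine how
accurately the differential equation describes the game at that window size,
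and we compute the first two corrections to the optimal regret.

\subsection{Statement of Results}

A function $f:I\to\R$ is {\em feasible} if some strategy has
$A_t\ge f(x_t)$ for all sequences and all $t\ge1$. The {\em optimal regret}
$R_n$ is the least $R$ for which $|x|-R$ is feasible. Let
\[
\phi(z)=\sqrt\pi\,z\erfi(z)-e^{z^2},\qquad
\erfi(z)=\frac2{\sqrt\pi}\int_0^ze^{u^2}du .
\]
The function $\phi$ is even, with $\phi(0)=-1$, $\phi''=2e^{z^2}$ and
$z\phi'-\phi=e^{z^2}$. The solutions of the Hermite equation
$g''-2zg'+2g=0$ are $F_{c_1,c_2}(z)=c_1\phi(z)+c_2z$. We always take
$c_1\ge0$. Capping the slope at $\pm1$ gives
$\hat F_{c_1,c_2}(z)=\inf_w\{F_{c_1,c_2}(w)+|z-w|\}$. Let $C=0.92413\ldots$
be the positive root of $\phi$.

In this notation, the main theorem of \cite{AP} makes three assertions.
First, for fixed $c_1,c_2$, the curve
$\sqrt n\hat F_{c_1,c_2}(x/\sqrt n)-O(1)$ is feasible. Second, if $g$ is
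piecewise analytic and $\sqrt n\,g(x/\sqrt n)$ is feasible for infinitely
many $n$, then $g$ lies below some $\hat F_{c_1,c_2}$. Third,
$R_n=C\sqrt n+O(1)$.\footnote{The constant appears there as
$\min_\alpha\alpha/(\sqrt\pi\erfi\sqrt{\ln\alpha})$. With $\alpha=e^{z^2}$
this is $\min_{z>0}(z-\phi(z)/\phi'(z))=C$.} We sharpen all three.

\paragraph{Payoff curves at a finite window.}
Put
\[
m=\frac2{1-\rho^2}=n+\tfrac12+O(1/n),\qquad
G_{c_1,c_2}(x)=\sqrt m\,F_{c_1,c_2}(x/\sqrt m).
\]
Let $H_{c_1,c_2}$ be the largest convex function on $I$ that is at most
$G_{c_1,c_2}$ on $I$ and at most $n$ at $x=\pm n$. Thus we continue the
Hermite curve along its tangents through the corners $(\pm n,n)$, instead of
along its tangents of slope $\pm1$.

To measure non-convexity, let $\omega(f)$ be the least $\omega\in[0,\infty]$
such that
\begin{equation}\label{eq:omega}
2f(x)\le f(x+\delta)+f(x-\delta)+2\omega\delta
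\qquad\text{whenever }0<\delta\le1\text{ and }x\pm\delta\in I .
\end{equation}
Convex functions have $\omega(f)=0$, and $L$-Lipschitz functions have
$\omega(f)\le L$. If $f(x)=\sqrt n\,g(x/\sqrt n)$ with $g''\ge-L$, then
$\omega(f)\le L/\sqrt n$. Finally, let
$\beta=\zeta(5/2)/(\sqrt2\,\pi^{5/2})$, where $\zeta$ is the Riemann zeta
function.

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $K$ such that (a) and (b) hold for every
$n\ge2$.
\begin{enumerate}
\item[(a)] For all $c_1\ge0$ and $c_2\in\R$, the curve $H_{c_1,c_2}$ is
feasible, by an explicit time-independent strategy.
\item[(b)] If $f$ is continuous and feasible, then there are $c_1\ge0$ and
$c_2\in\R$ with
\[
f(x)\le H_{c_1,c_2}(x)+K\big(\omega(f)+n^{-1/2}\big)\qquad\text{for all }x\in I.
\]
\item[(c)] As $n\to\infty$,
\[
R_n=C\sqrt n-\frac{C(2C^2-1)}{12}\,n^{-1/2}+\beta C^{3/2}n^{-3/4}
+O\Big(\frac{\log n}n\Big).
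\]
\end{enumerate}
\end{theorem}

The two new coefficients in (c) are approximately $-0.0545$ and $0.0482$. In
particular, $R_n-C\sqrt n$ tends to zero from below, and $R_n$ has no
expansion in powers of $n^{-1/2}$. Remark~\ref{rem:sharp} shows that the term
$n^{-1/2}$ in (b) cannot be improved, that (b) is false for the capped curves
$\hat F$, and that some regularity of $f$ must be assumed.

\paragraph{Unequal regrets to the two experts.}
Call $(R_+,R_-)$ {\em achievable} if $\max\{x-R_+,-x-R_-\}$ is feasible.
Averaging strategies shows that the achievable pairs form a convex set. We
describe it by its supporting lines. For $p\in(0,1)$ write $p_+=p$ and
$p_-=1-p$, and let $S_n(p)$ be the minimum of $p_+R_++p_-R_-$ over achievable
pairs. By symmetry and convexity, $R_n=S_n(1/2)$.

\begin{theorem}\label{thm:tradeoff}
Fix $p\in(0,1)$. Let $C_p$ be the positive root of
$\Psi(r)=\sum_\pm p_\pm\phi\big(r/(2p_\pm)\big)$, let $z_\pm=C_p/(2p_\pm)$,
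and let the weights $w_\pm$ be proportional to $p_\pm e^{z_\pm^2}$ and sum to
$1$. Then
\[
S_n(p)=C_p\sum_\pm w_\pm\Big(\sqrt n-\frac{2z_\pm^2-1}{12}\,n^{-1/2}
+\beta\sqrt{z_\pm}\;n^{-3/4}\Big)+O_p\Big(\frac{\log n}n\Big).
\]
The minimum is attained by a time-independent strategy.
\end{theorem}

Theorem~\ref{thm:main}(c) is the case $p=1/2$. The proof uses linear
programming duality. The dual solution is a random walk stopped at two
thresholds, and the regret is determined, to this accuracy, by the variances
of the two overshoots. We show that each overshoot is nearly uniform on
$[0,1]$, and that its variance falls short of $1/12$ by an explicit term of
order $n^{-1/4}$.

\paragraph{The scaling limit.}
Part (b) also removes the smoothness assumption from the converse of
\cite{AP}. The short deduction is in Appendix~\ref{apx:limit}.

\begin{corollary}\label{cor:limit}
If $g:\R\to\R$ is continuous and $\sqrt n\,g(x/\sqrt n)$ is feasible for an
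unbounded set of $n$, then $g\le\hat F_{c_1,c_2}$ for some $c_1\ge0$ and
$c_2\in\R$.
\end{corollary}

\subsection{Related Work}

For a known horizon and no discounting, Cover \cite{Cover} characterized the
feasible payoffs, and Koolen \cite{Koolen} found the exact trade-off between
two experts. Unequal guarantees were studied earlier in \cite{EKMW,KP}, and
the predictor of Kapralov and Panigrahy \cite{KP} already bets as a function
of the discounted height. The closest work is \cite{AP}. We take from it the
one-step inequality in Lemma~\ref{lem:bet} and the comparison argument in
Claim~\ref{clm:ode}, and reprove both in the form we need.

Harvey, Liaw, Perkins and Randhawa \cite{HLPR} proved that the optimal
undiscounted anytime regret for two experts is $\gamma\sqrt t/2$, where
$\gamma=\sqrt2\,C$. They showed that the continuous potential can be used in
discrete time without loss, and they obtained the lower bound from a stopped
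random walk. Part (a) of our theorem rests on a discounted form of the first
idea, and our dual solution is a stationary form of the second. Their theorem
identifies the leading constant, whereas (b) and (c) concern the gap between
the discrete and continuous games.

Later work on discounted regret, such as \cite{ZBY,YYZ}, gives adaptive
bounds for general convex losses, up to constant or logarithmic factors. The
geometric-horizon game \cite{GPS}, whose continuum limit is now solved for up
to five experts \cite{BEK,CD}, is a different problem: it bounds the expected
regret at one random time. We know of no earlier improvement on the $O(1)$
error in \cite{AP}.

The integrals in Lemma~\ref{lem:phi} are modeled on the martingales for
autoregressive sequences of Novikov and Kordzakhia \cite{NK}. Studying an
overshoot through the complex roots in Wald's identity is classical for
walks with constant drift. Our drift depends on the position, and we correct
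the exponentials accordingly. A quarter-power term with a zeta coefficient is
known in another coin-tossing problem: Elton \cite{Elton} found a term
proportional to $\zeta(-1/2)n^{-1/4}$ in the stopping boundary of the
Chow--Robbins game, using Catalan numbers and backward induction.

\section{Prediction Algorithms for a Finite Window}\label{sec:curves}

This section proves parts (a) and (b) of Theorem~\ref{thm:main}. All implied
constants in it are absolute unless stated otherwise. Write
\[
Ph(x)=\tfrac12\big(h(\rho x+1)+h(\rho x-1)\big).
\]
We call $V:I\to\R$ a {\em potential} if, for all $x\in I$,
\begin{equation}\label{eq:potential}
PV(x)\le\rho V(x)\qquad\text{and}\qquad V(\rho x\pm1)\le\rho V(x)+1 .
\end{equation}

\begin{lemma}\label{lem:bet}
A potential $V$ with $V(0)\le0$ is feasible. It is achieved by betting
$\frac12(V(\rho x+1)-V(\rho x-1))$, clipped to $[-1,1]$, at height $x$.
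\end{lemma}

\begin{proof}
By \eqref{eq:potential}, the interval
$[V(\rho x+1)-\rho V(x),\ \rho V(x)-V(\rho x-1)]$ is nonempty and meets
$[-1,1]$. The stated bet $\bt$ is its clipped midpoint, and so lies in it.
Hence $\rho V(x)+b\bt\ge V(\rho x+b)$ for $b=\pm1$, and $A_t\ge V(x_t)$
follows by induction.
\end{proof}

Next we show that a feasible curve lies below a potential that is no less
convex than itself. We use the following substitute for convexity.

\begin{claim}\label{clm:chord}
Let $u$ be bounded with $\omega(u)\le\omega$. On any interval of length at
most $2$, $u$ exceeds its chord by at most $2\omega$.
\end{claim}

\begin{proof}
Subtract the chord, and let $M$ be the supremum of $u$ on the interval. Apply
\eqref{eq:omega} at an interior point $x$, with $\delta$ the distance to the
nearer endpoint. This gives $2u(x)\le M+2\omega$, so $M\le2\omega$.
\end{proof}

\begin{lemma}\label{lem:envelope}
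Let $f$ be continuous and feasible, with $\omega=\omega(f)<\infty$. There is
a Borel potential $V$ with $f\le V\le n+2\omega$, $\omega(V)\le\omega$ and
$V(0)\le\omega$, such that
\begin{equation}\label{eq:corner}
V\big(\tau y\pm(1-\tau)n\big)\le\tau V(y)+(1-\tau)n+2\omega
\qquad(y\in I,\ 0\le\tau\le1).
\end{equation}
If $f$ is convex and $1$-Lipschitz, so is $V$.
\end{lemma}

\begin{proof}
Let $V_0=f$ and
\[
V_{k+1}(x)=\max\Big\{f(x),\ \frac{PV_k(x)}\rho,\
\frac{V_k(\rho x+1)-1}\rho,\ \frac{V_k(\rho x-1)-1}\rho\Big\}.
\]
These functions are continuous and increase with $k$. Condition
\eqref{eq:omega}, convexity and the $1$-Lipschitz property are each preserved
by maxima, averages, adding constants, and the maps
$u\mapsto\rho^{-1}u(\rho\,\cdot\pm1)$. In particular $\omega(V_k)\le\omega$.

Fix a strategy that achieves $f$. We claim that $A_t\ge V_k(x_t)$ for every
$k$ and every history with $t\ge1$. If this holds for $k$, then
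$\rho A_t\pm\bt_{t+1}\ge V_k(\rho x_t\pm1)$, and these two inequalities and
their average give it for $k+1$.

Taking $t=1$ gives $V_k(1)+V_k(-1)\le0$, so $V_k(0)\le\omega$. The two
constant sequences give $V_k\le n$ at the points $\pm n(1-\rho^t)$, $t\ge1$.
By continuity $V_k(\pm n)\le n$, and by Claim~\ref{clm:chord}
$V_k\le n+2\omega$ on $I$. Thus $V=\lim V_k$ is finite, and it is a
potential.

Since $1=(1-\rho)n$, iterating the second inequality of \eqref{eq:potential}
proves \eqref{eq:corner} for $\tau=\rho^j$, without the term $2\omega$.
Consecutive values of $j$ give points at distance at most $2$, so
Claim~\ref{clm:chord} covers all $\tau>0$. The case $\tau=0$ follows from
$V(\pm n)\le n$.
\end{proof}

Inequality \eqref{eq:corner} matches the following formula for
$H=H_{c_1,c_2}$ in terms of $G=G_{c_1,c_2}$:
\begin{equation}\label{eq:H}
H(x)=\min\big\{\tau G(y)+(1-\tau)n:\ y\in I,\ 0\le\tau\le1,\
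x=\tau y\pm(1-\tau)n\big\}.
\end{equation}
Indeed, $H$ is the lower boundary of the convex hull of the graph of $G$ and
the two corners. In a convex combination, equal weights on the two corners
can be moved to $(0,G(0))$, since $G(0)\le0$. The points on the graph can
then be merged into one, since $G$ is convex. Neither step raises the value.
Taking $y=0$ in \eqref{eq:H} shows that $H(x)\le|x|$.

We prove the converse (b) first. Let $\mathcal Lg=\frac12g''-zg'+g$.

\begin{claim}[cf.\ \cite{AP}]\label{clm:ode}
If $g'$ is Lipschitz and $\mathcal Lg\le0$ almost everywhere on an interval
around $0$, then $g(z)\le-g(0)\phi(z)+g'(0)z$ on that interval.
\end{claim}

\begin{proof}
The difference $h$ of the two sides has $h(0)=h'(0)=0$ and $\mathcal Lh\le0$.
Let $u=zh'-h$. Then $u(0)=0$ and $(e^{-z^2}u)'=2ze^{-z^2}\mathcal Lh$, so
$u\le0$. As $(h/z)'=u/z^2$, the function $h/z$ is nonincreasing. It tends to
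$0$ at $0$, so $h\le0$.
\end{proof}

A potential need not be differentiable, so a Taylor expansion of
\eqref{eq:potential} is not available. We instead smooth the potential and
absorb the main smoothing error, which is a derivative, into the function.

\begin{lemma}\label{lem:smooth}
Let $V$ be as in Lemma~\ref{lem:envelope} and let $\eta=\omega+n^{-1/2}$.
Suppose that $n\ge12$, $\omega\le n$ and $V(0)\ge-2\sqrt m$. Then there are
$\kappa$ with $\eta\le\kappa=O(\eta)$, and a function $g$ on
$|z|\le n/(2\sqrt m)$ with Lipschitz derivative, such that
\[
|g(z)-V(\sqrt m\,z)|\le\kappa(1+z^4),\qquad
\mathcal Lg\le\kappa(1+z^4)\ \text{a.e.},\qquad g'(0)=O(n\eta).
\]
\end{lemma}

\begin{proof}
We begin with rough bounds. Taking $y=0$ in \eqref{eq:corner} gives
$V(x)\le|x|+3\omega$. Taking $y=x$ and $\tau=n/(n+|x|)\ge\frac12$ gives
$V(0)\le\tau(V(x)+|x|)+2\omega$. Hence
\begin{equation}\label{eq:size}
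|V(x)|=O(|x|+\sqrt n+\omega)=O(n).
\end{equation}
If $|x|,|y|\le3n/4$, then $x=\tau y\pm(1-\tau)n$ with $1-\tau\le4|x-y|/n$.
So \eqref{eq:corner} and \eqref{eq:size} give
\begin{equation}\label{eq:lip}
|V(x)-V(y)|=O(|x-y|+\omega).
\end{equation}

Write $\br y=1+|y|/\sqrt n$ and
$\Delta_\delta V(y)=V(y+\delta)+V(y-\delta)-2V(y)$, and let $|y|\le2n/3$. The
inequality $PV\le\rho V$ at $y/\rho$ reads
\begin{equation}\label{eq:second}
\tfrac12\Delta_1V(y)\le\rho V(y/\rho)-V(y).
\end{equation}
The right side is $O(\eta\br y)$ by \eqref{eq:size} and \eqref{eq:lip}. For
$0\le\delta\le1$, \eqref{eq:omega} and Claim~\ref{clm:chord} give
$-2\omega\le\Delta_\delta V\le\Delta_1V+4\omega$. Therefore
$|\Delta_\delta V(y)|=O(\eta\br y)$.

Now let $U(y)=\int_{-1}^1(1-|\delta|)V(y+\delta)\,d\delta$ and $D=U-V$. Then
\[
U'(y)=\int_0^1\big(V(y+\delta)-V(y-\delta)\big)d\delta,\qquad
U''=\Delta_1V\ \text{a.e.},\qquad
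D=\int_0^1(1-\delta)\Delta_\delta V\,d\delta .
\]
Thus $|D|+|U''|=O(\eta\br y)$ and $U'=O(1+\omega)=O(\sqrt n\,\eta)$. With
\eqref{eq:size} this gives $yU'-U=O(n\eta\br y)$.

From here on let $|y|\le n/2$. Taylor's formula for $U$, together with
$1/n-1/m=1/(2n^2)$, gives
\[
\rho U(y/\rho)-U(y)=\frac{yU'-U}n+O\Big(\frac{y^2}{n^2}\,\eta\br y\Big)
=\frac{yU'-U}m+O\Big(\frac{\eta\br y^3}n\Big).
\]
To handle $D$, put $J(y)=\int_y^{y/\rho}D$. Then $J=O(\eta\br y|y|/n)$, and
almost everywhere
\[
J'(y)=\rho^{-1}D(y/\rho)-D(y)=\rho D(y/\rho)-D(y)+O(\eta\br y/n).
\]
Substituting $V=U-D$ on the right of \eqref{eq:second} yields
\[
\tfrac12U''+J'\le\frac{yU'-U}m+O\Big(\frac{\eta\br y^3}n\Big).
\]
Let $W(y)=U(y)+2\int_0^yJ$. Both $W-U$ and $y(W'-U')$ are
$O(\eta\br y^3)$. Hence
\[
\tfrac m2W''-yW'+W\le O(\eta\br y^3),\qquad |W-V|=O(\eta\br y^3).
\]
Since $W'(0)=U'(0)$, the function $g(z)=W(\sqrt m\,z)$ has the required
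properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Assume $\omega=\omega(f)<\infty$ and take $V$ from
Lemma~\ref{lem:envelope}. If $n$ is below an absolute constant, or if
$\omega>n$, then $V\le n+2\omega=O(\eta)$ and we may use $H_{0,0}=0$. So let
$n$ be large and $\omega\le n$.

Suppose that $V(0)<-2\sqrt m$. By \eqref{eq:corner}, $V\le\ell+2\omega$, where
$\ell(x)=|x|-2\sqrt m(1-|x|/n)$. This function is convex and
$\ell(\pm n)=n$. Since $\phi(z)\ge z^2-1\ge2|z|-2$, we also have
$\ell\le2|x|-2\sqrt m\le G_{1,0}$. Hence $\ell\le H_{1,0}$, and we are done.

Otherwise, take $g$ and $\kappa$ from Lemma~\ref{lem:smooth} and put
$\tilde g=g+\kappa(z^4-10)$. As
\[
\mathcal L(z^4-10)=6z^2-3z^4-10\le-(1+z^4),
\]
we have $\mathcal L\tilde g\le0$. Also $V(\sqrt m\,z)\le\tilde g(z)+11\kappa$
and $\tilde g(0)\le\omega-9\kappa\le-8\kappa$. By Claim~\ref{clm:ode},
\begin{equation}\label{eq:VG}
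V(x)\le G_{c_1,c_2}(x)+11\kappa
\end{equation}
for $|x|\le n/2$, where $c_1\sqrt m\ge8\kappa$ and $c_2=O(\sqrt n\,\eta)$.
For $n/2\le|x|\le n$ we have
\[
G_{c_1,c_2}(x)\ge8\eta\,\phi\Big(\frac n{2\sqrt m}\Big)-O(n^{3/2}\eta),
\qquad V(x)\le3n\le3n^{3/2}\eta .
\]
Since $\phi$ grows faster than any polynomial, \eqref{eq:VG} holds on all of
$I$ for large $n$. Combining \eqref{eq:corner}, \eqref{eq:VG} and
\eqref{eq:H} gives $f\le V\le H_{c_1,c_2}+11\kappa+2\omega$.
\end{proof}

We turn to the forward direction. The second half of the next lemma will be
used in Section~\ref{sec:regret}.

\begin{lemma}\label{lem:phi}
Let $h_\epsilon(x)=(\phi+\epsilon\phi^{(4)})(x/\sqrt m)$. Then
$Ph_0\le\rho h_0$ everywhere. For $\epsilon=1/(48m)$ and any fixed $B$, we
have $Ph_\epsilon-\rho h_\epsilon=O_B(n^{-3})$ on $|x|\le B\sqrt n$.
\end{lemma}

\begin{proof}
We have
\[
\phi(z)=\frac2{\sqrt\pi}\int_0^\infty
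\big(e^{-\lambda^2/4}\cosh(\lambda z)-1\big)\frac{d\lambda}{\lambda^2},
\]
because both sides are even, equal $-1$ at $0$, and have second derivative
$2e^{z^2}$. The formula for $\phi+\epsilon\phi^{(4)}$ is the same, with
$e^{-\lambda^2/4}$ multiplied by $1+\epsilon\lambda^4$. With $z=x/\sqrt m$,
the operator $P$ maps $\cosh(\lambda z)$ to
$\cosh(\lambda/\sqrt m)\cosh(\rho\lambda z)$. Substitute
$\lambda\mapsto\rho\lambda$ in the integral for $\rho h_\epsilon$ and use
$1-\rho^2=2/m$. This gives
\[
Ph_\epsilon-\rho h_\epsilon=\frac2{\sqrt\pi}\int_0^\infty
e^{-\rho^2\lambda^2/4}\cosh(\rho\lambda z)
\Big[q\big(\tfrac\lambda{\sqrt m}\big)(1+\epsilon\lambda^4)-1-\epsilon\rho^4\lambda^4\Big]
\frac{d\lambda}{\lambda^2},
\]
where $q(u)=e^{-u^2/2}\cosh u$. The first assertion follows from $q\le1$.
For the second, $q(u)=1-u^4/12+O(u^6)$ for all real $u$, and
$1-\rho^4=4/m-4/m^2$. When $\epsilon=1/(48m)$ the terms of order $m^{-2}$
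cancel, and the bracket is $O(m^{-3}(\lambda^4+\lambda^{10}))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $G=G_{c_1,c_2}$ and $H=H_{c_1,c_2}$. As $P$ maps $x$ to $\rho x$,
Lemma~\ref{lem:phi} gives $PG\le\rho G$. So $\rho^{-1}PH$ is convex and at
most $G$. Since $H(x)\le|x|$, we also have $PH(\pm n)\le n-1=\rho n$. By the
maximality of $H$, it follows that $PH\le\rho H$. Next,
$\rho x\pm1=\rho x+(1-\rho)(\pm n)$, so convexity gives
$H(\rho x\pm1)\le\rho H(x)+1$. Thus $H$ is a potential with $H(0)\le0$, and
Lemma~\ref{lem:bet} applies.
\end{proof}

For $c_1=1/\phi'(C)$, the tangents to $G_{c_1,0}$ at $\pm C\sqrt m$ show that
$|x|-C\sqrt m\le G_{c_1,0}$, and hence $|x|-C\sqrt m\le H_{c_1,0}$. Therefore
\begin{equation}\label{eq:crude}
S_n(p)\le R_n\le C\sqrt m\qquad\text{for all }n\ge2 .
\end{equation}

\begin{remark}\label{rem:sharp}
Three features of Theorem~\ref{thm:main}(b) are necessary:
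(i) the error $n^{-1/2}$, even for convex $f$;
(ii) curves larger than $\sqrt n\hat F_{c_1,c_2}(x/\sqrt n)$;
(iii) some regularity assumption on $f$.
\end{remark}

\begin{proof}
(i) Suppose $|x|-R_n\le H_{c_1,c_2}+\epsilon$. Averaging over
$x=\pm C\sqrt m$ gives $\epsilon\ge C\sqrt m-R_n$. By part (c), proved below,
this is asymptotic to $C(1+C^2)/(6\sqrt n)$.

(ii) For large $n$, the feasible convex curve $H_{1,0}$ tends to $n$ at both
ends of $I$. Each capped curve is $1$-Lipschitz and is nonpositive at one of
the points $\pm C\sqrt n$. So it is at most $n-C\sqrt n$ at one end.

(iii) For integer $n\ge3$, distinct sequences have distinct heights, because
$(n-1)/n$ is not a root of a nonzero polynomial with coefficients in
$\{0,\pm1,\pm2\}$. The payoff of any strategy is therefore a feasible
function of the height. Betting that the bits alternate earns nearly $n$ at
some heights in $[-1,1]$, where every $H_{c_1,c_2}$ is at most $1$.
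\end{proof}

\section{Optimal Regret and the Trade-off between Two Experts}\label{sec:regret}

Here we prove Theorem~\ref{thm:tradeoff}, and with it
Theorem~\ref{thm:main}(c). In this section and in Appendix~\ref{apx:overshoot},
$p$ is fixed, $n$ is large, and implied constants may depend on $p$. We write
$S=S_n(p)$. The first lemma describes the optimal adversary. One may think of
$\mu$ as the distribution of a walk that has not yet been stopped, and of
$\nu$ as the distribution of the point where it stops.

\begin{lemma}\label{lem:dual}
The minimum defining $S$ is attained by a time-independent strategy.
Moreover, there are thresholds $a_\pm\in I$ and probability measures
$\mu,\nu_+,\nu_-$ on $I$ such that, with $\nu=p_+\nu_++p_-\nu_-$,
\begin{equation}\label{eq:dual}
\int h\,d\nu=n\int(Ph-\rho h)\,d\mu\qquad\text{for all continuous }h .
\end{equation}
The measure $\mu$ is supported on $[-a_-,a_+]$. Under $\nu_\pm$, the variable
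$\pm x$ lies in $[a_\pm,\rho a_\pm+1]$ and has mean $S/(2p_\pm)$.
\end{lemma}

\begin{proof}
Consider the program of minimizing $p_+R_++p_-R_-$ over $R_\pm\in\R$ and
continuous $W:I\to\R$, subject to
\begin{equation}\label{eq:LP}
x-R_+\le W,\qquad -x-R_-\le W,\qquad PW\le\rho W .
\end{equation}
By Lemma~\ref{lem:envelope}, every achievable pair extends to a solution of
\eqref{eq:LP}. Conversely, given a solution, let
$V_0=f=\max\{x-R_+,-x-R_-\}$ and $V_{k+1}=\max\{f,PV_k/\rho\}$. These
functions increase and stay below $W$. Their limit $V$ is convex and
$1$-Lipschitz, and satisfies \eqref{eq:LP}. It is a potential because
$V(\rho x\pm1)\le PV(x)+1$. Also $V(0)\le PV(0)\le\rho V(0)$, so $V(0)\le0$.
Thus $R_\pm\ge0$, and the pair is achievable by Lemma~\ref{lem:bet}. So the
program has value $S$. By the Arzel\`a--Ascoli theorem, it has an optimal
solution $(R_+,R_-,V)$ with $V$ convex and $1$-Lipschitz.

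We use the Lagrange multiplier theorem \cite[\S8.3, Theorem 1]{Luenberger}.
It applies to a convex program of finite value whose constraints take values
in a normed space and hold at some point with slack in the interior of the
positive cone. It states that the value is the unconstrained infimum of the
Lagrangian, for some positive continuous linear functional. Here $W=-1$,
$R_\pm=n+2$ is such a point. We obtain finite positive measures $\mu,\nu_\pm$
for which the infimum of the affine function
\[
(R'_+,R'_-,W)\mapsto\sum_\pm p_\pm\Big(R'_\pm+\int(\pm x-R'_\pm-W)\,d\nu_\pm\Big)
+n\int(PW-\rho W)\,d\mu
\]
is $S$. The function is therefore constant. This says that $\nu_\pm$ are
probability measures, that \eqref{eq:dual} holds, and that
$S=\sum_\pm p_\pm\int\pm x\,d\nu_\pm$. Taking $h=1$ in \eqref{eq:dual} shows
that $\mu$ has mass $1$. Taking $h=x$ gives $\int x\,d\nu=0$, and the stated
means follow. Evaluating the function at the optimum shows that
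$V=\pm x-R_\pm$ on the support of $\nu_\pm$, and that $PV=\rho V$ on the
support of $\mu$.

The function $u=V-x+R_+$ is nonnegative, convex and nonincreasing, and it
vanishes on the support of $\nu_+$. Let $a_+$ be its least zero. Then $u$ is
strictly decreasing up to $a_+$ and zero afterwards, and
\begin{equation}\label{eq:slack}
PV(x)-\rho V(x)=\tfrac12u(\rho x-1)-R_+/n\qquad(x\ge a_+).
\end{equation}
If $R_+=0$, then $u(\rho a_+-1)=0$, which forces $a_+=-n$. Then $V(-n)=-n$
and $R_-\ge2n$, contradicting \eqref{eq:crude} for large $n$. So $R_+>0$.
For $x>a_+$, the value $u(\rho x-1)$ is either zero or less than
$u(\rho a_+-1)$. In both cases \eqref{eq:slack} is strictly negative, so
$\mu$ has no mass above $a_+$. By \eqref{eq:dual}, $\nu$ has no mass above
$\rho a_++1$. The other side is symmetric.
\end{proof}

We can now express $S$ through the variances $\sigma_\pm^2$ of $\nu_\pm$.

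\begin{lemma}\label{lem:moment}
We have $a_\pm=z_\pm\sqrt n+O(1)$ and
\[
S=C_p\sqrt m-\frac{C_p}{\sqrt m}\sum_\pm w_\pm
\Big(\sigma_\pm^2+\frac{1+2z_\pm^2}{12}\Big)+O(1/n).
\]
\end{lemma}

\begin{proof}
Let $r=S/\sqrt m\in[0,C]$ and $r_\pm=r/(2p_\pm)$. Each $\nu_\pm$ lives on an
interval of length at most $2$. So $a_\pm=r_\pm\sqrt m+O(1)$, and all three
measures live on $|x|=O(\sqrt n)$. Lemma~\ref{lem:phi} and \eqref{eq:dual}
give $\int h_{1/(48m)}\,d\nu=O(n^{-2})$. Expand the integrand about the means
of $\nu_\pm$, using $\phi''=2e^{z^2}$ and $\phi^{(4)}=(4+8z^2)e^{z^2}$. We get
\begin{equation}\label{eq:moment}
\Psi(r)+\frac1m\sum_\pm p_\pm e^{r_\pm^2}
\Big(\sigma_\pm^2+\frac{1+2r_\pm^2}{12}\Big)=O(n^{-3/2}).
\end{equation}
On $[0,\infty)$ the function $\Psi$ is convex and increases from $-1$ to
$\infty$. Hence $r=C_p+O(1/n)$ and $r_\pm=z_\pm+O(1/n)$, which gives the
estimate for $a_\pm$. Since $z\phi'=\phi+e^{z^2}$ and $\Psi(C_p)=0$, we have
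$C_p\Psi'(C_p)=\sum_\pm p_\pm e^{z_\pm^2}$. Substituting
$\Psi(r)=\Psi'(C_p)(r-C_p)+O(n^{-2})$ in \eqref{eq:moment} completes the
proof.
\end{proof}

The remaining ingredient is proved in Appendix~\ref{apx:overshoot}.

\begin{lemma}\label{lem:variance}
$\displaystyle\sigma_\pm^2=\frac1{12}-\beta\sqrt{a_\pm/n}
+O\Big(\frac{\log n}{\sqrt n}\Big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Insert Lemma~\ref{lem:variance} into Lemma~\ref{lem:moment}, and use
\[
\sqrt{a_\pm/n}=\sqrt{z_\pm}\,n^{-1/4}+O(n^{-3/4}),\qquad
\sqrt m=\sqrt n+\tfrac14n^{-1/2}+O(n^{-3/2}).
\]
The coefficient of $C_pw_\pm n^{-1/2}$ is
$\frac14-\frac1{12}-\frac{1+2z_\pm^2}{12}=-\frac{2z_\pm^2-1}{12}$, and that of
$C_pw_\pm n^{-3/4}$ is $\beta\sqrt{z_\pm}$.
\end{proof}

\appendix

\section{The Overshoot Distribution}\label{apx:overshoot}

We prove Lemma~\ref{lem:variance} for $\nu_+$; the other case is symmetric.
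Let $a=a_+$ and $v=a/n=\Theta(n^{-1/2})$. We work in the coordinate $y=x-a$,
in which a step is $y\mapsto\rho y-v\pm1$. On the support of $\mu$ we have
$-O(1/v)\le y\le0$, and on the support of $\nu_-$ we have $y\le-a$. Let
$\theta\in[0,1)$ be the {\em overshoot}, that is, the value of $y$ under
$\nu_+$. Then $\sigma_+^2=\Var\theta$.

A uniform $\theta$ would have $\E e^{2\pi ik\theta}=0$ for all $k\ge1$. We
show that these identities nearly hold at slightly shifted frequencies.

\begin{lemma}\label{lem:modes}
There is a constant $c>0$ such that, for each integer $1\le k\le c/v$, there
is a complex number $\xi_k$ with
\[
\xi_k=(1+i)\sqrt{2\pi kv}+O(kv),\qquad|\xi_k|\le\tfrac12,\qquad
\E\,e^{(2\pi ik+\xi_k)\theta}=O(v).
\]
The implied constants do not depend on $k$.
\end{lemma}

\begin{proof}
Let $s=\sqrt{kv}$, so that $v\le s^2\le c$. We first bound the mass of $\mu$
near the threshold. For $h=e^{sy}$ and $y\le0$,
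\[
Ph=e^{s\rho y}e^{-sv}\cosh s\ge(1+s^2/4)\,h,
\]
because $sv\le s^2\sqrt v$. Since $h\le e$ on the support of $\nu$,
\eqref{eq:dual} gives
\begin{equation}\label{eq:mass}
n\int e^{sy}\,d\mu=O(s^{-2}).
\end{equation}

Next we choose the frequency. Let $\xi^0=(1+i)\sqrt{2\pi}\,s$, so that
$(\xi^0)^2=4\pi ikv$ and $|\xi^0|=2\sqrt\pi\,s$. The equation
$\log\cosh\xi=v(2\pi ik+\xi)$ has the form
\[
\xi^2-(\xi^0)^2=2v\xi+O(|\xi|^4),
\]
with both sides analytic near $0$. If $c$ is small, then on the circle
$|\xi-\xi^0|=2s^2$ the left side has modulus at least $12s^3$ and the right
side at most $8s^3$. By Rouch\'e's theorem there is a root $\xi_k$ inside. It
satisfies $\re\xi_k\ge2s$ and $|\xi_k|\le4s\le\frac12$. At
$\lambda=2\pi ik+\xi_k$, the function $\chi(\lambda)=e^{-\lambda v}\cosh\lambda$
and its derivatives satisfy
\[
\chi=1,\qquad|\chi'|=|\tanh\xi_k-v|\ge s,\qquad\chi''=O(1).
\]

Let $P_0h(y)=\frac12(h(y-v+1)+h(y-v-1))$, so that $Ph(y)=(P_0h)(\rho y)$. The
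function $e^{\lambda y}$ is fixed by $P_0$. To account for the factor $\rho$,
we use the test function
\[
h(y)=e^{\lambda y}Q(y),\qquad
Q(y)=1+\frac\lambda{2n\chi'}\Big(y^2-\frac{\chi''}{\chi'}\,y\Big).
\]
Differentiating $P_0e^{\lambda y}=\chi(\lambda)e^{\lambda y}$ in $\lambda$
shows that $P_0$ maps $ye^{\lambda y}$ to $(y+\chi')e^{\lambda y}$, and
$y^2e^{\lambda y}$ to $(y^2+2\chi'y+\chi'')e^{\lambda y}$. Hence
$P_0h=e^{\lambda y}(Q+\epsilon)$, where $\epsilon=\lambda y/n$.

Put $Y=1+s|y|$. Since $|\lambda|/n=O(s^2v)$, we have
\[
\epsilon=O(svY),\qquad Q-1=O(svy^2+v|y|)=O(vY^2/s),\qquad
Q(\rho y)-\rho Q(y)=O(v^2Y^2).
\]
On the support of $\mu$ we also have $\epsilon=O(1)$. There,
\begin{align*}
e^{-\lambda y}(Ph-\rho h)
&=e^{-\epsilon}\big(Q(\rho y)+\rho\epsilon\big)-\rho Q(y)\\
&=\rho\big(e^{-\epsilon}(1+\epsilon)-1\big)+\rho(e^{-\epsilon}-1)(Q-1)+O(v^2Y^2)
=O(v^2Y^3).
\end{align*}
As $\re\lambda\ge2s$ and $y\le0$, this gives $|Ph-\rho h|=O(v^2e^{sy})$. By
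\eqref{eq:dual} and \eqref{eq:mass},
\[
\int h\,d\nu=O(v^2/s^2)=O(v).
\]
On the support of $\nu_+$ we have $h=e^{\lambda\theta}+O(v)$. On the support
of $\nu_-$ we have $|h|=O(e^{-sa})=O(v)$, because $sa=\Omega(n^{1/4})$. The
lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $N=\lfloor c/(2v)\rfloor$, $M_j(k)=\E[\theta^je^{2\pi ik\theta}]$ and
$\xi_{-k}=\overline{\xi_k}$. Lemma~\ref{lem:modes} says that
\begin{equation}\label{eq:series}
M_0(k)=-\sum_{j\ge1}\frac{\xi_k^j}{j!}M_j(k)+O(v)\qquad(1\le|k|\le2N).
\end{equation}

We first bound the $M_j$ in mean square. Let
$\|M\|^2=\sum_{|k|<2N}(1-\frac{|k|}{2N})|M(k)|^2$. If $\theta'$ is an
independent copy of $\theta$, then
$\|M_j\|^2=\E[(\theta\theta')^j\mathcal K(\theta-\theta')]$, where
$\mathcal K\ge0$ is the Fej\'er kernel. Hence $\|M_j\|\le\|M_0\|$. By
\eqref{eq:series} and $|\xi_k|\le\frac12$,
\[
\|M_0\|\le1+(e^{1/2}-1)\|M_0\|+O(v\sqrt N).
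\]
Since $e^{1/2}-1<1$, we get $\|M_0\|=O(1)$. So the numbers
$d_k=\sum_{j\ge1}|M_j(k)|/j!$ satisfy $\sum_{k=1}^Nd_k^2=O(1)$. For
$1\le k\le N$, \eqref{eq:series} now gives
\begin{equation}\label{eq:first}
M_0(k)=-\xi_kM_1(k)+O(kv\,d_k+v),\qquad M_0(k)=O(\sqrt{kv}\,d_k+v).
\end{equation}

Next we show that $\theta$ is nearly uniform. Let
$\mathcal D=\sup_{0\le u\le1}|\Pr[\theta\le u]-u|$. The Erd\H os--Tur\'an
inequality \cite[Chapter 2, Theorem 2.5]{KN} states that
$\mathcal D=O(1/N+\sum_{k=1}^N|M_0(k)|/k)$. (It is given there for finite
point sets, and extends to any distribution through empirical measures.) By
\eqref{eq:first} and Cauchy--Schwarz, $\mathcal D=O(\sqrt{v\log N})$.
Integration by parts gives, for smooth $\varphi$,
\begin{equation}\label{eq:koksma}
\Big|\E\varphi(\theta)-\int_0^1\varphi\Big|\le\mathcal D\int_0^1|\varphi'| .
\end{equation}
In particular $(\E\theta-\frac12)^2=O(v\log N)$.

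Finally we compute the variance. On $[0,1]$,
\[
(u-\tfrac12)^2=\frac1{12}+\sum_{k\ge1}\frac{\cos2\pi ku}{\pi^2k^2}.
\]
Take expectations at $u=\theta$. The terms with $k>N$ contribute $O(v)$. For
the others we use \eqref{eq:first}, whose errors contribute
$O(v\sum_kd_k/k+v)=O(v)$. Thus
\[
\Var\theta=\frac1{12}-\frac1{\pi^2}\re\E[\theta\,T(\theta)]+O(v\log N),
\qquad T(u)=\sum_{k=1}^N\frac{\xi_k}{k^2}e^{2\pi iku}.
\]
By Parseval's identity,
$\int_0^1|(uT)'|\le\|T\|_{L^2}+\|T'\|_{L^2}=O(\sqrt{v\log N})$. So by
\eqref{eq:koksma} we may replace $\theta$ with a uniform variable, at a cost
of $O(v\log N)$. Since $\int_0^1ue^{2\pi iku}du=1/(2\pi ik)$,
\[
\re\int_0^1uT(u)\,du=\sum_{k=1}^N\frac{\im\xi_k}{2\pi k^3}
=\frac{\zeta(5/2)}{\sqrt{2\pi}}\sqrt v+O(v).
\]
Hence $\Var\theta=\frac1{12}-\beta\sqrt v+O(v\log N)$, as required.
\end{proof}

\section{The Scaling Limit}\label{apx:limit}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
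We first reduce to the case where $g(z)\ge-B(1+|z|)$ for some $B$. Fix a
strategy that achieves $\sqrt n\,g(x/\sqrt n)$, and a history with height
$x\ge0$ and payoff $A$. Append bits $-1$ until the height is at most $0$.
This takes $j\le x+1$ steps and ends at the height $\rho^j(x+n)-n>-1$, so
$\rho^j\ge\frac14$. The final payoff is at most $\rho^jA+j$. Therefore
\[
A\ge-4\Big(|x|+1+\sqrt n\max_{[-1,1]}|g|\Big),
\]
and the same holds for $x<0$. So we may replace $g$ by
$\max\{g(z),-B(1+|z|)\}$, with $B$ independent of $n$.

Let $g_n(z)=\inf_w\{g(w)+n^{1/4}|z-w|\}$. For large $n$ this is a finite
$n^{1/4}$-Lipschitz function below $g$, and $g_n\to g$ pointwise.
Theorem~\ref{thm:main}(b) gives $c_1\ge0$ and $c_2$, depending on $n$, with
\[
\sqrt n\,g_n(x/\sqrt n)\le H_{c_1,c_2}(x)+O(n^{1/4}).
\]
Since $H_{c_1,c_2}\le G_{c_1,c_2}$, evaluating at $x=0$ shows that $c_1$ is
bounded. Evaluating at $x=\pm\sqrt n$ then shows that $c_2$ is bounded. Pass
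to a subsequence along which both converge, and keep the same names for the
limits. For fixed $z,w$, write $\sqrt n\,z=\tau\sqrt n\,w\pm(1-\tau)n$ with
$\tau\in[0,1]$. Then $\tau\to1$ and $(1-\tau)\sqrt n\to|z-w|$. By
\eqref{eq:H}, in the limit $g(z)\le F_{c_1,c_2}(w)+|z-w|$. Taking the infimum
over $w$ gives $g\le\hat F_{c_1,c_2}$.
\end{proof}

\end{document}
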